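# The Minimax Regret of Bandits with Intermediate Updates under Known Heterogeneous Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an agent can gain from partial feedback that arrives before its true reward is known. The question comes from distributed bandit submodular maximization, where a marginal gain is resolved piece by piece as the neighbors' delayed actions arrive. We assume that the agent knows a schedule that bounds the error of each reward estimate at each later time. For every schedule, every number $K\ge2$ of actions and every horizon $T\ge K$, we prove that the minimax pseudo-regret is, up to universal constants, $\sqrt{KT}$ plus the value of an explicit concave program. The lower bound uses an oblivious environment, and the upper bound holds against adaptive ones. For time-invariant delays, an agent that knows its overlaps with its neighbors, and can evaluate marginal gains on partial information, pays for each neighbor at most in proportion to the overlap times the square root of one plus the delay. The estimate-and-correct algorithm DOG-IU of Sharma, Xu and Tzoumas does not attain this rate. On a two-agent coverage family where $O(\sqrt T)$ is achievable, its worst-case regret is $\Omega(T^{3/5}/\sqrt{\ln T})$ at every fixed learning rate. The hard instances are oblivious at the learning rates those authors prescribe, and adaptive at much larger ones.

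## I. Introduction

Cooperative sensing tasks such as target monitoring are commonly written as

$$\max_{a_{i,t}\in\mathcal V_i,\ i\in\mathcal N}\ f_t(\{a_{i,t}\}_{i\in\mathcal N}),\qquad t=1,\dots,T, \tag{1}$$

where $f_t$ is submodular and is unknown when the agents act. A scalable method gives each agent a bandit learner whose reward is the agent's marginal gain over its neighbors' actions. These actions arrive late, and at different times. The DOG algorithm [2] waits for the last of them. Sharma, Xu and Tzoumas [1] proposed to update at once from an estimated reward and to correct the update as messages arrive. They formulated this as a bandit problem *with intermediate updates*, and bounded the regret of their algorithm, DOG-IU, through the accumulated error of its pending estimates. They gave no lower bound.

When each reward arrives whole after $d$ rounds, the minimax regret is of order $\min\{T,\sqrt{KT}+\sqrt{dT\ln K}\}$ [3]–[6]. For variable delays, Zimmert and Seldin [6] replace the delay term by $\min_S\big(|S|+\sqrt{\ln K\sum_{t\notin S}d_t}\big)$, where $S$ is a set of skipped rounds. This is tight for non-increasing delays [7].

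Less is known when rewards are resolved gradually. Suppose an estimate has error $\epsilon_k$ at age $k$. For fixed $K$ and errors of a common sign, the bound of [1] is of order $\sqrt{T(1+\sum_k\epsilon_k)}$. So are the bounds of Bar-On and Mansour [8] for evolving observations, which extend the full-information results of [9]. They ask whether their bounds can be improved when the errors are small.

Two recent works treat one estimate of error $\epsilon$ followed by one correction. With full gradient feedback, Esposito et al. [10] obtain a delay term of order $\epsilon\sqrt{dT}$. Baghi [11] proves a lower bound of this form for stale loss vectors. The sequel [12] to [1] uses forecasts, with full information and no delay. None of these works answers the following question:

*What is the least regret achievable with bandit feedback when each reward is resolved in many batches, at times that vary across batches and rounds?*

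**Contributions.** We answer this question up to universal constants, assuming that bounds on the estimation errors are known in advance.

*a) Minimax regret.* Let $w_{s,u}$ be the amount by which the uncertainty about round $s$'s reward shrinks in round $u$. For $T\ge K\ge 2$, the minimax pseudo-regret is of order

$$\sqrt{KT}+\max_{\mu}\sum_{s\le u}w_{s,u}\min\Big\{1,\sqrt{(\mu_s+\dots+\mu_u)\ln K}\Big\},$$

where $\mu$ ranges over probability vectors on the rounds (Theorems 1 and 2). A special case is the minimax regret of ordinary delayed bandits for each known delay sequence.

*b) Submodular coordination.* Known bounds on the delays and on the pairwise overlaps give such a schedule, provided agents can evaluate marginal gains on the actions received so far. This yields the approximation guarantee of [1] for general networks with a new learning error (Theorem 3). The per-agent delay term is optimal against arbitrary neighbors when the overlaps sum to at most one.

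*c) Suboptimality of DOG-IU.* No fixed learning rate brings DOG-IU to the minimax rate (Theorem 4). The gap is polynomial, and it occurs in oblivious environments at the rates prescribed in [1].

Our algorithm uses the multi-anchor mirror descent step of [10], which builds on [13], and the hybrid regularizer of [6]. Lemma 3 is a one-dimensional form of the fact that snowflake metrics have light spanners [14]. The new ingredients are a Gaussian environment in which the costs of all batches add, and a bandit analysis that matches it by duality.

## II. Bandits with Intermediate Updates under a Known Schedule

We use the following notation:

- $[T]=\{1,\dots,T\}$, and $\Delta_n$ is the set of probability vectors on $[n]$;
- $\mu[s,u]=\sum_{t=s}^{\min\{u,n\}}\mu_t$ for $\mu\in\Delta_n$;
- $\varphi(x)=\min\{1,\sqrt{x\ln K}\}$, which is concave, non-decreasing and subadditive;
- $\mathbf 1_a$ is the $a$-th basis vector, and $\|\cdot\|$ is the Euclidean norm.

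**Definition 1 (Schedule).** A schedule is an array $\epsilon=(\epsilon_{s,u})$ with

$$1=\epsilon_{s,s-1}\ge\epsilon_{s,s}\ge\dots\ge\epsilon_{s,T}=0\qquad\text{for each } s\in[T].$$

Its batch weights are $w_{s,u}=\epsilon_{s,u-1}-\epsilon_{s,u}$ for $s\le u\le T$. Thus $\sum_u w_{s,u}=1$.

The condition $\epsilon_{s,T}=0$ loses nothing, since feedback at the end of round $T$ affects no action.

**Problem 1 (Bandit with Intermediate Updates).** The agent knows $K\ge2$, $T$ and $\epsilon$. In round $u$:

1. The environment fixes $r_u\in[0,1]^K$.
2. The agent draws $a_u\in[K]$.
3. For each $s\le u$, the agent receives an interval $I_{s,u}\subseteq[0,1]$ that contains $r_s(a_s)$ and has length at most $\epsilon_{s,u}$.

The agent seeks to minimize the pseudo-regret, which we call regret:

$$\mathrm{Reg}_T=\max_{a\in[K]}\mathbb E\sum_{s=1}^T\big(r_s(a)-r_s(a_s)\big).$$

An *adaptive* environment may base each choice on everything that precedes it. An *oblivious* one fixes all rewards, and the intervals for all actions, beforehand.

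This is Problem 2 of [1] with the quality of the intermediate estimates made explicit. A point estimate with error at most $\epsilon_{s,u}/2$, of either sign, supplies the required interval. As there, the delays are known in advance.

**Definition 2 (Lag of a Schedule).**

$$\mathsf{lag}(\epsilon)=\max_{\mu\in\Delta_T}\sum_{s\le u}w_{s,u}\,\varphi(\mu[s,u]). \tag{2}$$

Informally, the environment spreads one unit of evidence about the best action over time according to $\mu$. A batch is costly if much of this evidence appears while the batch is in transit.

## III. Anchored Intermediate Updates Algorithm (AIU)

### A. Loss Increments

Let $\bar\ell_{s,u}=\min_{s\le t\le u}(1-\min I_{s,t})$ be the best upper bound on the loss $1-r_s(a_s)$ after round $u$. Set $\bar\ell_{s,s-1}=1$, $\lambda_{s,s-1}=0$, and

$$\lambda_{s,u}=\max\{\lambda_{s,u-1},\ \bar\ell_{s,u}-\epsilon_{s,u}\},\qquad \delta_{s,u}=\lambda_{s,u}-\lambda_{s,u-1}. \tag{3}$$

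Then

$$0\le\delta_{s,u}\le w_{s,u},\qquad \sum_u\delta_{s,u}=1-r_s(a_s). \tag{4}$$

The first claim holds because $\bar\ell_{s,u}-\epsilon_{s,u}\le\bar\ell_{s,u-1}-\epsilon_{s,u-1}+w_{s,u}\le\lambda_{s,u-1}+w_{s,u}$. The second holds because $\bar\ell_{s,u}-\epsilon_{s,u}$ never exceeds the loss and equals it at $u=T$.

### B. The Algorithm

Split the rounds into $N=\lceil T/n\rceil$ consecutive blocks of length $n=\lceil K/\ln K\rceil$, the last possibly shorter. Round $s$ lies in block $b(s)=\lceil s/n\rceil$. The distribution $q_x$ is computed after block $x$ and played in block $x+1$.

**Definition 3 (Plan).** A plan consists of anchor weights $c_{xy}\ge0$ and gains $\theta_{xy}\in[0,1]$ for $0\le x<y\le N$. Its cuts are

$$\mathrm{cut}_k(c)=\sum_{x<k\le y}c_{xy},\qquad k\in[N].$$

It is *balanced* if all cuts are equal and every $c_{k-1,k}$ is positive.

Let $\mathsf B$ be the Bregman divergence of

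$$\psi(q)=\sum_a\big(q(a)\ln q(a)-2\beta\sqrt{q(a)}\big),\qquad\beta=\ln K/\sqrt K.$$

> **Algorithm 1 (AIU).** *Input:* $K$, $T$, $\epsilon$, and a balanced plan $(c,\theta)$.
>
> Let $q_0$ be uniform. For each round $u\in[T]$:
>
> 1. Draw $a_u$ from $p_u=q_{b(u)-1}$, and set $z_u=\mathbf 1_{a_u}/p_u(a_u)$.
> 2. Receive $I_{s,u}$ and compute $\delta_{s,u}$ by (3), for all $s\le u$.
> 3. If $u$ is the last round of block $y$, set
> $$g_y=\sum_{s\le t,\ b(t)=y}\theta_{b(s)-1,\,y}\,\delta_{s,t}\,z_s,\qquad q_y=\arg\min_{q\in\Delta_K}\Big\{\langle g_y,q\rangle+\sum_{x<y}c_{xy}\mathsf B(q,q_x)\Big\}.$$

Each $q_y$ has positive entries, because the partial derivatives of $\psi$ tend to $-\infty$ at zero. The anchors penalize movement over long time spans, which pays for applying a correction late. The gains discount corrections that arrive too late to be useful.

## IV. Guarantees

We state the lower bound, the matching upper bound, and two special cases.

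**Theorem 1 (Lower Bound).** There is a universal $c>0$ such that, for all $K\ge2$, $T\ge1$, every schedule and every algorithm, some oblivious environment forces

$$\mathrm{Reg}_T\ge c\big(\min\{T,\sqrt{KT}\}+\mathsf{lag}(\epsilon)\big).$$

The bound $c\,\mathsf{lag}(\epsilon)$ holds even if the agent receives intervals for all actions.

**Theorem 2 (Upper Bound).** For all $T\ge K\ge2$ and every schedule, there is a balanced plan, depending only on $(K,T,\epsilon)$, with which AIU guarantees

$$\mathrm{Reg}_T\le930\sqrt{KT}+168\,\mathsf{lag}(\epsilon)$$

in every adaptive environment.

For $T<K$, the trivial bound $T$ matches Theorem 1. The minimax regret is therefore determined up to constants for all parameters. We have not optimized the constants. The plan comes from a separation argument, and we make no claim about the cost of computing it.

**Corollary 1 (Time-Invariant Schedules).** Let $T\ge K\ge2$. Suppose $\epsilon_{s,s+k}=\epsilon_k$ whenever $s+k<T$, for a non-increasing sequence $(\epsilon_k)_{k\ge0}$ in $[0,1]$. Let $D\in\{0,1,\dots,\infty\}$ satisfy $\mathbb P(D>k)=\epsilon_k$. Then the minimax regret is

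$$\Theta\Big(\sqrt{KT}+\mathbb E\min\big\{T,\sqrt{(D+1)T\ln K}\big\}\Big).$$

*Proof.* The objective in (2) equals $\mathbb E\sum_s\varphi(\mu[s,s+D])$. Since $\sum_s\mu[s,s+k]\le k+1$, concavity gives

$$\sum_s\varphi(\mu[s,s+k])\le T\varphi\Big(\frac{k+1}T\Big)=\min\big\{T,\sqrt{(k+1)T\ln K}\big\}. \tag{5}$$

For uniform $\mu$ and $s\le\lceil T/2\rceil$, we have $\mu[s,s+k]\ge\min\{(k+1)/T,1/2\}$. As $\varphi(1/2)\ge1/2$, this one $\mu$ attains (5) within a factor 4 for every $k$. ∎

Fix $K$ and let $\epsilon_k=(k+1)^{-\alpha}$. The minimax regret is then

$$\Theta(\sqrt T)\ \text{ if }\alpha>\tfrac12,\qquad\Theta(\sqrt T\ln T)\ \text{ if }\alpha=\tfrac12,\qquad\Theta(T^{1-\alpha})\ \text{ if }0<\alpha<\tfrac12.$$

In general, $O(\sqrt T)$ regret is possible exactly when $\sum_k\epsilon_k/\sqrt{k+1}<\infty$. To guarantee this rate for all admissible errors, the bounds of [1] and [8] need $\sum_k\epsilon_k<\infty$. Corollary 1 thus answers the question of [8] affirmatively when the accuracy is known. The bound of [1] involves realized errors, so it can still be smaller on instances where errors cancel.

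**Remark 1 (Ordinary Delays).** If reward $s$ arrives whole after $d_s$ rounds, then $\mathsf{lag}(\epsilon)=\max_\mu\sum_s\varphi(\mu[s,s+d_s])$. This can be far below the skipping bound of [6], which however needs no advance knowledge of the delays.

For example, let $T=m^3$, and delay every $m$-th round by $m^2$ and no other. The skipping bound is $\Omega(T^{2/3})$. Each round lies in at most $m+1$ of the $m^2$ long windows, so Cauchy–Schwarz gives $\mathsf{lag}(\epsilon)=O(\sqrt{T\ln K})$.

## V. Distributed Submodular Maximization

We return to (1), with synchronized rounds.

### A. Approximation Performance

The action sets $\mathcal V_i$ are disjoint, and $2\le|\mathcal V_i|\le T$ for each learning agent. As in [1], each $f_t$ is normalized, non-decreasing, submodular and 2nd-order submodular. Write $f(a\mid\mathcal A)=f(\mathcal A\cup\{a\})-f(\mathcal A)$. We use 2nd-order submodularity only through

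$$f_t(a\mid\mathcal B)-f_t(a\mid\mathcal A\cup\mathcal B)\le f_t(a)-f_t(a\mid\mathcal A)\quad\text{for disjoint }\mathcal A,\mathcal B. \tag{6}$$

Agent $i$ has neighbors $\mathcal N_i$ and reward $r_t(a)=f_t(a\mid\{a_{j,t}\}_{j\in\mathcal N_i})$. It receives $a_{j,t}$, and nothing else about $j$, at the end of round $t+d^j_{i,t}$. The agents randomize independently.

**Assumption 1.** Agent $i$ knows the delays $d^j_{i,t}$, or upper bounds that we denote in the same way. It knows overlap bounds $o_{ij}$ such that, for all $t$, $a\in\mathcal V_i$ and $a'\in\mathcal V_j$,

$$f_t(a)\le1,\qquad f_t(a)-f_t(a\mid\{a'\})\le o_{ij}.$$

After acting in round $t$, it can evaluate the marginal gain of $a_{i,t}$ over the round-$t$ actions received so far.

DOG-IU also evaluates marginal gains before all messages arrive, using guesses for the missing actions.

With $K=|\mathcal V_i|$, define

$$\mathsf{lag}_i=\max_{\mu\in\Delta_T}\sum_{t}\sum_{j\in\mathcal N_i}o_{ij}\,\varphi\big(\mu[t,t+d^j_{i,t}]\big).$$

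Let $\kappa$ be the largest curvature of the $f_t$, so that $f_t(a\mid\mathcal A)\ge(1-\kappa)f_t(a)$ for $a\notin\mathcal A$. Following [1], let $\mathcal A_t=\{a_{i,t}\}_{i\in\mathcal N}$ and

$$\mathsf{coin}_{t,i}=f_t(a_{i,t})-f_t\big(a_{i,t}\mid\{a_{j,t}\}_{j\notin\mathcal N_i\cup\{i\}}\big).$$

**Theorem 3 (Coordination under Heterogeneous Delays).**

1. Under Assumption 1, AIU with a suitable plan gives agent $i$ regret $O(\sqrt{|\mathcal V_i|T}+\mathsf{lag}_i)$, even if the $f_t$ and the neighbors adapt to past actions.
2. If $\sum_jo_{ij}\le1$, there is a fixed, known weighted coverage function with these overlaps on which every algorithm of agent $i$ has regret $\Omega(\mathsf{lag}_i)$ against some oblivious action sequences of its neighbors. Each neighbor has $2^{|\mathcal V_i|}$ actions.
3. Suppose the $f_t$ are fixed in advance, and every agent satisfies Assumption 1 and runs AIU as in part 1. Then, for every fixed joint action $\mathcal A^\star$,

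$$\mathbb E\sum_tf_t(\mathcal A_t)\ge\frac{1}{1+\kappa}\sum_tf_t(\mathcal A^\star)-\frac{\kappa}{1+\kappa}\,\mathbb E\sum_{t,i}\mathsf{coin}_{t,i}-O\Big(\sum_i\big(\sqrt{|\mathcal V_i|T}+\mathsf{lag}_i\big)\Big).$$

Part 2 concerns one agent facing arbitrary neighbors, which is the per-agent problem of [1]. It is not a lower bound for jointly designed team protocols.

**Convergence time.** If $d^j_{i,t}\le d_{ij}$ for all $t$, then (5) gives

$$\mathsf{lag}_i\le\sqrt{d_i^{\rm eff}\,T\ln|\mathcal V_i|},\qquad d_i^{\rm eff}=\Big(\sum_{j\in\mathcal N_i}o_{ij}\sqrt{1+d_{ij}}\Big)^2.$$

The per-round learning error in part 3 is therefore at most $\gamma$ for horizons beyond

$$O\Big(|\mathcal N|^2\max_i\big(|\mathcal V_i|+d_i^{\rm eff}\ln|\mathcal V_i|\big)\big/\gamma^2\Big).$$

### B. A Lower Bound for DOG-IU

DOG-IU [1, Algorithm 1] with learning rate $\eta$ plays

$$p_t(a)\ \propto\ \exp\Big(-\eta\sum_{s<t}\frac{\mathbb 1\{a_s=a\}}{p_s(a)}(1-Z_s)\Big),$$

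where $Z_s$ is its current estimate of $r_s(a_s)$. With one neighbor, $Z_s$ is first computed from the neighbor's last known action, or from a fixed default if no message has arrived. It is replaced by the true reward when the round-$s$ message arrives.

**Theorem 4 (DOG-IU Is Polynomially Suboptimal).** Let $m$ be a sufficiently large integer and $T=m^5$. Consider an agent with two actions and one two-action neighbor, with delay $d=m^2$ and overlap at most $1/m$. For every $\eta>0$, there are weighted coverage functions $f_t$ and neighbor actions on which DOG-IU has

$$\mathrm{Reg}_T\ge c\,T^{3/5}/\sqrt{\ln T},$$

where $c>0$ is universal. The instance is oblivious if $\eta<T^{-2/5}/\sqrt{\ln T}$, and adaptive otherwise.

Every learning rate in [1] is $O(T^{-1/2})$ and so falls in the oblivious range. On the same family $d^{\rm eff}\le2$, so AIU has regret $O(\sqrt T)$.

## VI. Conclusion

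For a known schedule, the value of intermediate updates is given, up to constants, by the concave program (2). Substituting the latest estimates into exponential weights can miss this value by a polynomial factor. We leave open the price of not knowing the schedule, and the interaction with the clock mismatch studied in [1].

## Appendix I: Proof of Theorem 1

Exact, immediate feedback is admissible under every schedule. With such feedback, every algorithm has regret at least $\frac1{20}\min\{T,\sqrt{KT}\}$ on some oblivious reward sequence [15, Theorem 5.1]. It therefore suffices to prove the bound $c\,\mathsf{lag}(\epsilon)$.

**The environment.** Fix $\mu\in\Delta_T$ with positive entries. For each action $a$, draw independent centered Gaussians $\xi_0(a),\dots,\xi_T(a)$ with variances $1,\mu_1,\dots,\mu_T$, independently across actions. Set

$$r_s(a)=\sum_{u=s}^Tw_{s,u}\,\mathbb 1\{\xi_s(a)+\dots+\xi_u(a)>0\}. \tag{7}$$

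After round $t$, report for each $s\le t$ and each $a$ the interval of length $\epsilon_{s,t}$ whose left end is the sum of the terms of (7) with $u\le t$. The remaining weights sum to $\epsilon_{s,t}$, so this interval is valid.

**The agent's reward.** The feedback before round $s$ depends only on $\xi_1,\dots,\xi_{s-1}$, while $r_s$ depends only on $\xi_s,\dots,\xi_T$. Hence $\mathbb E\,r_s(a_s)=1/2$.

**The comparator's reward.** The variables $G_a=\sum_{t=0}^T\xi_t(a)/\sqrt2$ are independent standard normals. Let $a^\star$ maximize $G_a$, and let $G=G_{a^\star}$.

Fix $s\le u$, and put $m=\mu[s,u]$ and $\varrho=\sqrt{m/(2-m)}\ge\sqrt{m/2}$. Given $G_1,\dots,G_K$, the sum $\xi_s(a)+\dots+\xi_u(a)$ is Gaussian with mean $mG_a/\sqrt2$ and variance $m-m^2/2$. It is therefore positive with probability $\Phi(\varrho G_a)$, where $\Phi$ is the standard normal distribution function.

Since $\Phi(\varrho x)-1/2$ is odd in $x$,

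$$\mathbb E\,\Phi(\varrho G)-\tfrac12=\int_0^\infty\varrho\,\Phi'(\varrho x)F(x)\,dx,\qquad F(x)=1-\Phi(x)^K-\Phi(-x)^K.$$

The function $F$ is non-negative and non-increasing on $[0,\infty)$. Define $x_K$ by $\Phi(-x_K)=1/(2K)$. Then $F(x_K)\ge1-e^{-1/2}-1/16>0.3$.

Moreover, $x_K>0$ for all $K\ge2$ and $x_K\sim\sqrt{2\ln K}$. So $x_K\ge c'\sqrt{\ln K}$ for a universal $c'>0$, and

$$\mathbb E\,\Phi(\varrho G)-\tfrac12\ge0.3\big(\Phi(\varrho x_K)-\tfrac12\big)\ge0.1\min\{1,\varrho x_K\}\ge c''\varphi(\mu[s,u]). \tag{8}$$

Summing with the weights $w_{s,u}$ gives

$$\mathbb E\sum_s\big(r_s(a^\star)-r_s(a_s)\big)\ge c''\sum_{s\le u}w_{s,u}\,\varphi(\mu[s,u]).$$

Some realization of $\xi$, which is an oblivious environment, forces at least this regret. By continuity, we may choose $\mu$ with positive entries so that the last sum is at least $\mathsf{lag}(\epsilon)/2$. ∎

## Appendix II: Proof of Theorem 2

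Since $T\ge K$, we have $n\le2K/\ln K$ and $nN\le T+n\le4T$. Hence

$$n\sqrt{N\ln K}\le3\sqrt{KT}. \tag{9}$$

Let $h(x)=\sqrt x+\sqrt\beta\,x^{1/4}$, applied coordinatewise to vectors. For a run of AIU, define

$$H_x=h(q_x),\qquad v_s=z_s/h'(p_s(a_s)).$$

Let $\mathbb E_s$ denote expectation given everything that precedes the draw of $a_s$, including $r_s$. In sums over pairs $s\le u$, we abbreviate $x=b(s)-1$ and $y=b(u)$, so that $p_s=q_x$.

### A. Regret of a Given Plan

**Lemma 1 (Change of Coordinates).** For $q,q'\in\Delta_K$ with positive entries:

1. $\mathsf B(q',q)\ge\frac12\|h(q')-h(q)\|^2$;
2. $\langle z_s,p_s-q\rangle\le\langle v_s,h(p_s)-h(q)\rangle$;
3. for deterministic $\alpha_s\in[0,1]$ with sum $A$, $\ \mathbb E\|\sum_s\alpha_sv_s\|^2\le(4A+2n)^2$.

*Proof.* Direct computation gives

$$\mathsf B(q',q)=\mathrm{KL}(q'\|q)+\beta\sum_a\frac{(\sqrt{q'(a)}-\sqrt{q(a)})^2}{\sqrt{q(a)}}.$$

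The first term is at least $\|\sqrt{q'}-\sqrt q\|^2$. Factoring the difference of square roots shows that the second is at least $\beta\|q'^{1/4}-q^{1/4}\|^2$. This proves part 1.

Concavity of $h$ gives $p-p'\le(h(p)-h(p'))/h'(p)$ for scalars $p,p'>0$. Applying this in coordinate $a_s$ proves part 2.

For part 3, the $a$-th coordinate of $\mathbb E_sv_s$ is $1/h'(p_s(a))\le2\sqrt{p_s(a)}$, so $\|\mathbb E_sv_s\|\le2$. Since $h'(p)\ge\sqrt\beta\,p^{-3/4}/4$,

$$\mathbb E_s\|v_s\|^2=\sum_a\frac1{p_s(a)\,h'(p_s(a))^2}\le\frac{16}\beta\sum_a\sqrt{p_s(a)}\le16n.$$

The martingale differences $v_s-\mathbb E_sv_s$ are orthogonal, and $\sum_s\alpha_s^2\le A$. So the $L^2$ norm of $\sum_s\alpha_sv_s$ is at most $2A+4\sqrt{nA}\le4A+2n$. ∎

Part 2 does not require $q$ to be close to $p_s$. This matters because the distribution may change completely while a small correction is in transit.

For a fixed run and *any* plan $(c,\theta)$, not necessarily the one being run, define

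$$X(c,\theta)=\sum_{s\le u}\Big[(1-\theta_{xy})w_{s,u}+\theta_{xy}\delta_{s,u}\langle v_s,H_x-H_y\rangle\Big]-\frac12\sum_{k<l}c_{kl}\|H_k-H_l\|^2.$$

This quantity is affine in $(c,\theta)$ and non-increasing in $c$.

**Lemma 2 (Regret Decomposition).** If AIU runs a balanced plan $(c,\theta)$ whose cuts equal $C$, then

$$\mathrm{Reg}_T\le3C\ln K+\mathbb E\,X(c,\theta).$$

*Proof.* Fix an action $a$. By (4) and $\mathbb E_sz_s(a)=1$, the regret against $a$ equals

$$\mathbb E\sum_{s\le u}\delta_{s,u}\langle z_s,p_s-\mathbf 1_a\rangle.$$

Split each term into the fractions $1-\theta_{xy}$ and $\theta_{xy}$. Since $\langle z_s,p_s-\mathbf 1_a\rangle\le1$ and $0\le\delta_{s,u}\le w_{s,u}$, the sum is at most

$$\sum_{s\le u}\Big[(1-\theta_{xy})w_{s,u}+\theta_{xy}\delta_{s,u}\langle z_s,q_x-q_y\rangle\Big]+\sum_{l=1}^N\langle g_l,q_l-\mathbf 1_a\rangle. \tag{10}$$

The first-order condition at the interior point $q_l$ and the three-point identity give

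$$\langle g_l,q_l-\mathbf 1_a\rangle=\sum_{k<l}c_{kl}\big[\mathsf B(\mathbf 1_a,q_k)-\mathsf B(\mathbf 1_a,q_l)-\mathsf B(q_l,q_k)\big].$$

Sum over $l$. The coefficient of $\mathsf B(\mathbf 1_a,q_k)$ is $C$ for $k=0$, is $\mathrm{cut}_{k+1}(c)-\mathrm{cut}_k(c)=0$ for $0<k<N$, and is $-C$ for $k=N$. Also, $\mathsf B(\mathbf 1_a,q_0)=\psi(\mathbf 1_a)-\psi(q_0)\le3\ln K$.

The last sum in (10) is therefore at most $3C\ln K-\sum_{k<l}c_{kl}\mathsf B(q_l,q_k)$. Parts 1 and 2 of Lemma 1 finish the proof. ∎

### B. A Plan for Each Weighting of the Cuts

Each edge to which we apply part 3 of Lemma 1 costs an additive $2n$. We therefore route all batches through a sparse graph.

**Lemma 3 (Sparse Routing).** Let $\nu\in\Delta_N$ have all entries at least $1/(2N)$, and write $|kl|=\nu[k+1,l]$ for $k<l$. There is a graph on $\{0,\dots,N\}$ with edge set $\mathcal E$ such that:

1. $\sum_{e\in\mathcal E}\sqrt{|e|}\le20\sqrt N$;
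2. any $k<l$ are joined by a simple path $P_{kl}$ with $\sum_{e\in P_{kl}}\sqrt{|e|}\le12\sqrt{|kl|}$.

*Proof.* Place node $k$ at $\nu[1,k]\in[0,1]$. At level $j\ge0$, divide $[0,1]$ into $2^j$ equal half-open cells, with the last one closed. Represent each non-empty cell by its least node. Let $J$ be the least integer with $2^J>2N$. Then $2^J\le4N$, and each level-$J$ cell holds at most one node.

For $1\le j\le J$, join each level-$j$ representative to the representative of its parent cell. Also join it to the representative of the adjacent cell on its right, if that cell is non-empty. Discard loops and duplicates. Level $j$ contributes at most $2^{j+1}$ edges, each of length at most $2^{1-j}$. Hence

$$\sum_{e\in\mathcal E}\sqrt{|e|}\le2\sqrt2\sum_{j=1}^J2^{j/2}\le20\sqrt N.$$

Given $k<l$, choose $j$ with $2^{-j-1}<|kl|\le2^{-j}$. Then $0\le j<J$, and the level-$j$ cells of $k$ and $l$ are equal or adjacent. Climb from both nodes to their level-$j$ representatives, and cross between these if they differ. The square roots of the edge lengths on this walk sum to at most

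$$2\sum_{i>j}2^{(1-i)/2}+2^{(1-j)/2}\le8.25\cdot2^{-j/2}\le12\sqrt{|kl|}.$$

Removing cycles gives a simple path. ∎

**Lemma 4 (Averaged Cuts).** Let $R=924\sqrt{KT}+168\,\mathsf{lag}(\epsilon)$. For every $\pi\in\Delta_N$, there are a plan $(c^\pi,\theta^\pi)$ and a number $\chi^\pi$ such that:

1. $\mathbb E\,X(c^\pi,\theta^\pi)\le\chi^\pi$ whenever AIU is run, with any balanced plan and in any environment;
2. $3\ln K\sum_k\pi_k\,\mathrm{cut}_k(c^\pi)+\chi^\pi\le R$.

*Proof.* We drop the superscript $\pi$. Apply Lemma 3 to $\nu_k=\pi_k/2+1/(2N)$, and set $\theta_{kl}=\mathbb 1\{|kl|\ln K\le1\}$. For $e\in\mathcal E$, define

$$\alpha_{s,e}=\sum_{u\ge s}\theta_{xy}w_{s,u}\mathbb 1\{e\in P_{xy}\}\in[0,1],\qquad A_e=\sum_s\alpha_{s,e},$$

$$L_e=4A_e+2n,\qquad c_e=\frac{L_e}{4\sqrt{|e|\ln K}}.$$

All other anchor weights are zero.

*Part 1.* Expand each $H_x-H_y$ along $P_{xy}$, and let $\partial_eH$ be the difference of $H$ across $e$. In $X(c,\theta)$, the vector paired with $\partial_eH$ has the form $\sum_s\alpha'_sv_s$, where $|\alpha'_s|\le\alpha_{s,e}$ by (4).

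The $v_s$ have non-negative coordinates. So the norm of this vector is at most $\|W_e\|$, where $W_e=\sum_s\alpha_{s,e}v_s$. This step removes all dependence on how the environment chose the intervals. Next,

$$\|W_e\|\,\|\partial_eH\|-\frac{c_e}2\|\partial_eH\|^2\le\frac{\|W_e\|^2}{2c_e}.$$

By part 3 of Lemma 1, the claim holds with

$$\chi=\sum_{s\le u}(1-\theta_{xy})w_{s,u}+\sum_e\frac{L_e^2}{2c_e}.$$

*Part 2.* Since $\pi\le2\nu$, we have $\sum_k\pi_k\mathrm{cut}_k(c)\le2\sum_ec_e|e|$. The quantity to be bounded is thus at most

$$\sum_{s\le u}(1-\theta_{xy})w_{s,u}+\sum_e(14A_e+7n)\sqrt{|e|\ln K}.$$

If $\theta_{xy}=0$ then $\varphi(|xy|)=1$, and if $\theta_{xy}=1$ then $\varphi(|xy|)=\sqrt{|xy|\ln K}$. By Lemma 3 and (9), the last display is at most

$$168\sum_{s\le u}w_{s,u}\,\varphi(|xy|)+420\sqrt{KT}. \tag{11}$$

Let $\mu\in\Delta_T$ put mass $\nu_k$ on the first round of block $k$. Then $|xy|=\nu[b(s),b(u)]\le\mu[s,u]+\nu_{b(s)}$. Subadditivity of $\varphi$, Cauchy–Schwarz and (9) give

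$$\sum_{s\le u}w_{s,u}\,\varphi(|xy|)\le\mathsf{lag}(\epsilon)+n\sum_k\sqrt{\nu_k\ln K}\le\mathsf{lag}(\epsilon)+3\sqrt{KT}.$$

Substituting into (11) gives $R$. ∎

### C. Choice of the Plan

Define $Y^\pi\in\mathbb R^N$ by $Y^\pi_k=3\ln K\,\mathrm{cut}_k(c^\pi)+\chi^\pi$. Lemma 4 says that $\langle\pi,Y^\pi\rangle\le R$.

The convex hull of the $Y^\pi$ meets the open set $\{Y: Y_k<R+1\text{ for all }k\}$. Otherwise, a separating hyperplane would give $\pi\in\Delta_N$ with $\langle\pi,Y\rangle\ge R+1$ throughout the hull, and this fails at $Y^\pi$.

So there is a finite convex combination $(\bar c,\bar\theta,\bar\chi)$ of the triples $(c^\pi,\theta^\pi,\chi^\pi)$ with

$$3\ln K\max_k\mathrm{cut}_k(\bar c)+\bar\chi\le R+1.$$

The weight $\bar c_{k-1,k}$ enters only the $k$-th cut. Increase these weights until every cut equals $C=1+\max_k\mathrm{cut}_k(\bar c)$, and call the result $c$. The plan $(c,\bar\theta)$ is balanced.

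Run AIU with this plan. Monotonicity and affinity of $X$, with part 1 of Lemma 4, give $\mathbb E\,X(c,\bar\theta)\le\mathbb E\,X(\bar c,\bar\theta)\le\bar\chi$. By Lemma 2,

$$\mathrm{Reg}_T\le R+1+3\ln K\le930\sqrt{KT}+168\,\mathsf{lag}(\epsilon).\qquad∎$$

## Appendix III: Proof of Theorem 3

**Part 1.** Let $U$ be the marginal gain of $a_{i,s}$ over the round-$s$ actions received by the end of round $u$. By submodularity, the true reward is at most $U$. By (6), adding the action of a missing neighbor $j$ lowers the gain by at most $o_{ij}$. Agent $i$ therefore faces Problem 1 with

$$\epsilon_{s,u}=\min\Big\{1,\sum_{j:\ s+d^j_{i,s}>u}o_{ij}\Big\}\qquad(s\le u<T).$$

Summation by parts gives

$$\begin{aligned}\sum_uw_{s,u}\varphi(\mu[s,u])&=\varphi(\mu_s)+\sum_{u=s}^{T-1}\epsilon_{s,u}\big(\varphi(\mu[s,u+1])-\varphi(\mu[s,u])\big)\\&\le\varphi(\mu_s)+\sum_jo_{ij}\,\varphi\big(\mu[s,s+d^j_{i,s}]\big).\end{aligned}$$

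Hence $\mathsf{lag}(\epsilon)\le\sqrt{T\ln K}+\mathsf{lag}_i$. Given the past, the neighbors' round-$s$ actions are independent of $a_{i,s}$. They can thus be treated as part of an adaptive environment, and Theorem 2 applies.

**Part 2.** Create a target $(a,j)$ of weight $o_{ij}$ for each $a\in\mathcal V_i$ and $j\in\mathcal N_i$. Action $a$ covers the targets $(a,j)$ for all $j$. Neighbor $j$ has one action for each $S\subseteq\mathcal V_i$, which covers $\{(a,j):a\in S\}$. The bounds in Assumption 1 hold for agent $i$.

With $\xi$ as in Appendix I, let neighbor $j$ play in round $s$ the set of those $a$ for which

$$\xi_s(a)+\dots+\xi_u(a)\le0,\qquad u=\min\{T,s+d^j_{i,s}\}.$$

This action reaches agent $i$ no earlier than the end of round $u$. The reward has the form (7), with one term of weight $o_{ij}$ per neighbor. As before, the agent earns half the weight of each term in expectation, and (8) bounds the comparator's advantage. Summing and optimizing over $\mu$ gives $\Omega(\mathsf{lag}_i)$.

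**Part 3.** The argument is that of [1], included for completeness. Fix a round and drop its index. Let $m_i(a)=f(a\mid\{a_j\}_{j\in\mathcal N_i})$ and $\mathcal I=\{i:a_i\ne a_i^\star\}$. Curvature and submodularity give

$$f(\mathcal A^\star)+(1-\kappa)\sum_{i\in\mathcal I}m_i(a_i)\le f(\mathcal A^\star\cup\mathcal A)\le f(\mathcal A)+\sum_{i\in\mathcal I}m_i(a_i^\star).$$

Therefore

$$f(\mathcal A^\star)\le f(\mathcal A)+\kappa\sum_im_i(a_i)+\sum_i\big(m_i(a_i^\star)-m_i(a_i)\big). \tag{12}$$

Order the agents arbitrarily. By submodularity and (6),

$$\begin{aligned}m_i(a_i)-f(a_i\mid\{a_j\}_{j<i})&\le f(a_i\mid\{a_j\}_{j<i,\,j\in\mathcal N_i})-f(a_i\mid\{a_j\}_{j<i})\\&\le f(a_i)-f(a_i\mid\{a_j\}_{j<i,\,j\notin\mathcal N_i})\le\mathsf{coin}_i.\end{aligned}$$

So $\sum_im_i(a_i)\le f(\mathcal A)+\sum_i\mathsf{coin}_i$. Substitute this into (12), sum over rounds, take expectations, and apply part 1 to the last term. ∎

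## Appendix IV: Proof of Theorem 4

Label both agents' actions $\pm1$, with $-1$ the default guess for the neighbor. Let

$$L=\ln T,\qquad R_0=m^3/\sqrt L,\qquad\eta_0=1/R_0,\qquad\eta_1=R_0/T=1/(m^2\sqrt L).$$

We show that the regret is $\Omega(R_0)$. Write $x_t=\ln(p_t(1)/p_t(-1))$ and $\operatorname{th}(x)=\tanh(x/2)$, so that $p_t(1)-p_t(-1)=\operatorname{th}(x_t)$. In the first two cases the agents share no target, so all estimates are exact.

### A. Small Rates: $\eta\le\eta_0$

Let $r_t(1)=1$ and $r_t(-1)=0$. Then $x_t\ge0$ and $\mathbb Ex_t=\eta(t-1)$. The function $1/(1+e^x)$ is convex on $[0,\infty)$, so $\mathbb E\,p_t(-1)\ge1/(1+e)$ for $t\le R_0$. The regret is at least $\lfloor R_0\rfloor/(1+e)$.

### B. Large Rates: $\eta\ge\eta_1$

In each round, give reward 0 to a most likely action and reward 1 to the other. The two actions earn $T/2$ on average, so $\mathrm{Reg}_T\ge\frac12\sum_t\mathbb E|\operatorname{th}(x_t)|$.

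With probability at least $1/2$, the action with reward 0 is drawn. Then $|x_{t+1}-x_t|\ge\eta$, so $|x_t|$ or $|x_{t+1}|$ is at least $\eta/2$. Pairing consecutive rounds gives

$$\mathrm{Reg}_T\ge\tfrac14\lfloor T/2\rfloor\tanh(\eta_1/4)=\Omega(R_0).$$

### C. Intermediate Rates: $\eta_0<\eta<\eta_1$

Let $c_0=10^{-4}$ and $T'=\min\{T,\lfloor c_0/(\eta^2L)\rfloor\}$. For large $m$,

$$T'\ge\lfloor c_0m^4\rfloor,\qquad\eta mT'\ge\tfrac12c_0R_0,\qquad\eta^2mT'\ge\min\{L,\ c_0m/(2L)\}. \tag{13}$$

**The instance.** The neighbor plays $\sigma_t=(-1)^{\lfloor(t-1)/d\rfloor}$, so the agent's guess in round $t$ is always $-\sigma_t$. For $t>d$, let $S_t=\sum_{s=t-d}^{t-1}\sigma_s$. Set

$$y_t=-\frac{S_t}{2d}\ \text{ for }d<t\le T',\qquad y_t=0\ \text{ otherwise},\qquad r_t(a)=\frac{1+ay_t}2.$$

Since $|S_t|\le d$ and $S_{t+d}=-S_t$, every partial sum of $(y_t)$ is at most $d$ in absolute value. The sum of $S_t^2$ over any $d$ consecutive rounds is $\sum_{k=0}^{d-1}(d-2k)^2\ge d^3/3$.

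To realize these rewards, take two shared targets $\pm1$ of weight $1/m$. Action $a$ of either agent covers shared target $a$. The learner's action $a$ also covers a private target of weight $r_t(a)-\mathbb 1\{a\ne\sigma_t\}/m\ge0$. Its true marginal gain is then $r_t(a)$, and its first estimate is $r_t(a)+a\sigma_t/m$.

Consequently,

$$x_t=\tilde x_t+\frac\eta m\sum_{s=\max\{1,t-d\}}^{t-1}\frac{\sigma_s}{p_s(a_s)},\qquad\tilde x_t=-\eta\sum_{s<t}\frac{a_s(1-r_s(a_s))}{p_s(a_s)}, \tag{14}$$

and $\mathbb E_t[\tilde x_{t+1}-\tilde x_t]=\eta y_t$.

**Localization.** Let $\tau$ be the first $t$ with $|x_t|>3$, or $T'+1$ if that is smaller. For $s<\tau$, we have $1/p_s(a)<22$. Hence $|x_t-\tilde x_t|\le22\eta m\le1$ for $t\le\tau$.

The martingale $\tilde x_t-\eta\sum_{s<t}y_s$, stopped at $\tau$, has increments at most $23\eta$ in absolute value. By the maximal Azuma inequality, it leaves $[-1,1]$ with probability at most

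$$2\exp\big(-1/(1058\,\eta^2T')\big)\le2/T.$$

If it stays in $[-1,1]$, then $|x_t|\le2+\eta d\le3$ for all $t\le\tau$. Thus $\mathbb P(\tau\le T')\le2/T$.

The expected reward in round $t$ is $(1+y_t\mathbb E\operatorname{th}(x_t))/2$, and some action earns at least $T/2$. Therefore

$$2\,\mathrm{Reg}_T\ge-1-\mathbb E\sum_{t<\tau}y_t\operatorname{th}(\tilde x_t)-\mathbb E\sum_{t<\tau}y_t\big(\operatorname{th}(x_t)-\operatorname{th}(\tilde x_t)\big). \tag{15}$$

**The first sum.** The function $\Psi(x)=2\ln\cosh(x/2)$ is convex, has derivative $\operatorname{th}$, and satisfies $\Psi(0)=0$ and $\Psi(x)\le|x|$. Also $|\tilde x_\tau|\le4+22\eta\le5$. Hence

$$\eta\,\mathbb E\sum_{t<\tau}y_t\operatorname{th}(\tilde x_t)=\mathbb E\sum_{t<\tau}\Psi'(\tilde x_t)(\tilde x_{t+1}-\tilde x_t)\le\mathbb E\,\Psi(\tilde x_\tau)\le5.$$

**The second sum.** For $d<t<\tau$, equation (14) and the mean value theorem give

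$$\operatorname{th}(x_t)-\operatorname{th}(\tilde x_t)=\gamma_t\frac\eta m(2S_t+\zeta_t),\qquad\zeta_t=\sum_{s=t-d}^{t-1}\sigma_s\Big(\frac1{p_s(a_s)}-2\Big)\mathbb 1\{s<\tau\},$$

where $\gamma_t\in[\operatorname{th}'(4),1/2]$. The terms of $\zeta_t$ are martingale differences bounded by 20, so $\mathbb E|\zeta_t|\le20\sqrt d=20m$.

We have $2y_tS_t=-S_t^2/d$, $|y_t\gamma_t|\le1/4$, and $\mathbb P(t<\tau)\ge1/2$ for $t\le T'$. The expectation of the second sum is thus at most

$$\sum_{t=d+1}^{T'}\Big(-\operatorname{th}'(4)\frac{\eta S_t^2}{2md}+5\eta\Big)\le-c_1\eta mT'$$

for a universal $c_1>0$ and large $m$. Here we used $d=m^2$, the lower bound on sums of $S_t^2$, and $T'/d\to\infty$.

Now (15) gives $2\,\mathrm{Reg}_T\ge c_1\eta mT'-5/\eta-1$. By the third inequality in (13), the first term dominates for large $m$. By the second, it is $\Omega(R_0)$. ∎
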